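# Learning from Human Demonstrations and Feedback without a Decision Model: The Polynomial-Time Limit Is 2 − 1/B

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) and reinforcement learning from human feedback (RLHF) aim to turn human choices into good decisions on new tasks. Linear programming (LP) methods avoid modeling how the human chooses, but their reward sets come with no guarantee on the resulting decisions. We determine the best guarantee available in polynomial time when the task distribution may shift by a density ratio of at most $B$. For every fixed $B$, a lifted version of the LP has worst-case regret within a factor $2-1/B$ of the human's own, up to an arbitrarily small error. This holds for every human and for all linear rewards simultaneously. Under standard cryptographic assumptions, no polynomial-time learner attains a smaller factor, either from demonstrations in tabular environments or from $K$-wise comparisons. The barrier is computational, since polynomially many samples suffice for the factor $1$. By contrast, every method that selects a linear reward and plans with it can lose a factor $\Omega(\sqrt B)$.

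## 1. Introduction

Reward learning infers what people want from what they do or prefer. Its two main forms are IRL, which uses demonstrations (Ng & Russell, 2000), and RLHF, which uses comparisons (Christiano et al., 2017). Both are meant to produce good decisions in situations that were rare or absent in the data.

Likelihood methods need a model of the human, such as a softmax policy or the Bradley–Terry–Luce rule. Feasible-set methods instead retain all rewards compatible with the observed behavior (Metelli et al., 2021; Lazzati et al., 2024). Kim, Zhang, Ozdaglar and Parrilo (2024) gave a tractable version of this approach. They encode demonstrations and comparisons as linear inequalities, each requiring a human choice to be optimal up to a slack.

Their optimality guarantee says that the human does well under the learned reward. A user needs the learner to do well under the human's reward. The first statement does not imply the second, as the zero reward shows. They propose ways to avoid such degenerate solutions, and leave transfer across environments and $K$-wise comparisons for future work.

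Apprenticeship learning does bound the learner's true regret without a decision model. It matches the human on average over the training distribution (Abbeel & Ng, 2004; Syed & Schapire, 2007; Joshi et al., 2026). However, its errors may concentrate on a few tasks. If these become $B$ times more frequent, the guarantee worsens by a factor $B$, even when the human is uniformly reliable. Amortila et al. (2024) studied the analogous amplification in regression. They removed it statistically and asked about the computational cost of doing so.

We find the exact limit for reward learning. The table shows the ratio of the learner's regret to the human's, each under its worst shift, for fixed $B$ and up to arbitrarily small errors.

| Learner | Ratio |
|---|---|
| Unlimited computation | at most $1$ |
| Polynomial time, pairwise comparisons | at most $1$ |
| **Polynomial time, demonstrations or $K$-wise comparisons** | **exactly $2-1/B$** |
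| Planning with a selected reward, or a mixture of such plans | $\Omega(\sqrt B)$ |

The contributions are as follows.

- We lift each task's LP to a semidefinite program and match moments of the value differences between the human and the learner (Section 3.1).
- Theorem 3.4 proves the factor $2-1/B$ with no assumption on the human.
- Proposition 3.6 shows that no way of selecting non-degenerate rewards gives a factor independent of $B$.
- Theorem 4.2 proves that $2-1/B$ is optimal among all polynomial-time learners, under standard cryptographic assumptions.

Appendix A discusses further literature and the origins of our tools.

## 2. Preliminaries

### 2.1 Decision Tasks as Linear Programs

A *task* $T=(X,F)$ consists of a nonempty polytope and a feature matrix:
$$X=\{x\in\mathbb R^p: x\ge0,\ \mathbf 1^\top x=1,\ Mx=\mu\},\qquad F\in\mathbb R^{n\times p}.$$
Each column of $F$ has $\ell_1$ norm at most $1$. The data $(M,\mu,F)$ are rational, with encoding length at most $\ell\ge\max(n,p,2)$. Under a reward $r\in[-1,1]^n$, a choice $x\in X$ has value $r^\top Fx$ and regret
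$$\mathrm{Reg}_r(T,x)=\max_{y\in X}r^\top F(y-x)\in[0,2].$$

### 2.2 Offline IRL and RLHF: Learning from Human Choices

Let $\nu$ be an arbitrary distribution over pairs $(T,x)$, where $x\in X$ is the human's choice. The dataset comes from $N$ independent pairs $(T^t,x^t)\sim\nu$. The learner sees $T^t$ and $k$ independent indices drawn from the probability vector $x^t$.

**Demonstrations.** A task is a Markov decision process (MDP) with a known transition kernel and discount factor $\gamma$. Here $X$ is the polytope of normalized occupancy measures (Puterman, 1994), and $F=I$ for tabular rewards. An index is the state-action pair of a rollout at a geometric stopping time. Truncating rollouts at length $H$ adds at most $Nk\gamma^H$ to our failure probability.

**Comparisons.** For a choice among $K$ alternatives, $X$ is the simplex and the columns of $F$ are their feature vectors. A recorded answer is a vertex of $X$, so one answer supplies all $k$ indices.

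The distribution $\nu$ may mix the two kinds of data.

### 2.3 Regret under Distribution Shift

The learner outputs a rule $T\mapsto\hat x(T)\in X$. For $(T,x)\sim\nu$, write
$$Y_r=\mathrm{Reg}_r(T,x),\qquad \hat Y_r=\mathrm{Reg}_r(T,\hat x(T)).$$
For $B\ge1$ and a random variable $Y\in[0,2]$, define
$$\rho_B(Y)=\sup_{0\le w\le B,\ \mathbb Ew=1}\mathbb E[wY]=\min_{c\in[0,2]}\{c+B\,\mathbb E(Y-c)_+\}.\tag{1}$$
This is the conditional value-at-risk (Rockafellar & Uryasev, 2002).

When $Y$ is a function of the task, $\rho_B(Y)$ is its largest mean over task distributions with density ratio at most $B$. If $x$ is random given $T$, then $\rho_B(Y_r)$ also accounts for that randomness. We write $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$. Hölder's inequality gives $\rho_B(Y)\le B^{1/k}\|Y\|_k$.

## 3. Learning from Demonstrations and Feedback

### 3.1 Lifted Formulation

Fix an odd integer $k$. Let $\mathcal K(T)$ be the set of linear functionals $L$ on polynomials of degree at most $k$ in $y\in\mathbb R^p$ such that
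$$L(1)=1,\qquad L(f)=0\ \text{ if $f$ vanishes on }X,\qquad L(y_iq^2)\ge0\ \text{ if }\deg q\le\tfrac{k-1}2.$$
These *pseudo-expectations* satisfy semidefinite constraints of size $\ell^{O(k)}$. They include evaluation at any point of $X$. They need not come from distributions on $X$, but each of their one-dimensional projections comes from a distribution.

**Lemma 3.1.** *Every $L\in\mathcal K(T)$ has the following properties.*

1. *Its mean $L(y)$ belongs to $X$.*
2. *If an affine function $t$ maps $X$ into $[a,b]$, where $a<b$, then some random variable $Z\in[a,b]$ satisfies $\mathbb EZ^j=L(t^j)$ for all $j\le k$.*
3. *If $j\le k$ and affine functions $t_1,\dots,t_j$ map $X$ into $[-1,1]$, then $|L(t_1\cdots t_j)|\le e^j$.*

*Proof.* See Appendix B. ∎

Part 2 applies to regret under any reward. The learner's pseudo-random regret therefore behaves like a nonnegative random variable, although the reward is unknown.

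**Moment tests.** For each tuple $\mathbf j=(j_1,\dots,j_m)$ of positive integers with sum $|\mathbf j|\le k$, define
$$\Phi_{\mathbf j}(x,L)=\bigotimes_{i=1}^m L_y\big[(F(x-y))^{\otimes j_i}\big].$$
The subscript on $L$ names the variable on which it acts. Concatenate these tensors into a vector $\Phi(x,L)$ of dimension at most $(2n)^k$, and set
$$g(x,L)=\Phi(x,L)-L_{x'}[\Phi(x',L)].$$

Replacing the occurrences of $x$ in each tensor by the unit vectors of separate sampled indices gives an unbiased estimate $\hat g$ of $g$. Expanding the products and using Lemma 3.1(3), every entry of $\hat g$ has magnitude at most $2(2e)^k$. Hence
$$\|\hat g\|_2\le G:=(16n)^k.$$

**Lemma 3.2.** *Given $T$ and a rational vector $W$, one can deterministically compute a list $L_1,\dots,L_I\in\mathcal K(T)$ such that*
$$\frac1I\sum_{i=1}^I\langle W,g(x,L_i)\rangle\le1\qquad\text{for all }x\in X.$$
*The time is polynomial in $\ell^k$, $\|W\|_1$ and the encoding length of $W$.*

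*Proof.* See Appendix B. ∎

**The algorithm.** Start with $W_1=0$. For $t=1,\dots,N$:

1. Compute the list of Lemma 3.2 for $(T^t,W_t)$.
2. Let $\hat g_t$ be the average over this list of the estimates of $g(x^t,L_i)$.
3. Set $W_{t+1}=W_t+\hat g_t$.

For a new task $T$, let $\Lambda(T)$ be the distribution obtained by choosing $t$ uniformly and then choosing uniformly from the list for $(T,W_t)$. The output is
$$\hat x(T)=\mathbb E_{L\sim\Lambda(T)}[L(y)]\in X.$$
In an MDP, this is the occupancy measure of a stationary policy.

**Lemma 3.3.** *The population residual $\bar g=\mathbb E_{(T,x)\sim\nu,\,L\sim\Lambda(T)}[g(x,L)]$ satisfies $\mathbb E\|\bar g\|_2\le3G/\sqrt N$, where the expectation is over the dataset.*

*Proof.* See Appendix B. ∎

### 3.2 Optimality Guarantee

**Theorem 3.4.** *Let $B\ge1$ and $\eta,\xi,\delta\in(0,1)$. There is an odd $k=O(B\eta^{-5/2})$ for which the following holds for every $\nu$. With*
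$$N=\big\lceil9\delta^{-2}(44n^2/\xi)^{2k}\big\rceil$$
*tasks, with probability at least $1-\delta$, the algorithm's output satisfies*
$$\rho_B(\hat Y_r)\le\Big(2-\frac1B\Big)\rho_B(Y_r)+\eta\|Y_r\|_k+\xi\qquad\text{for all }r\in[-1,1]^n.\tag{2}$$
*Training and evaluating the rule take time polynomial in $N$ and $\ell^k$.*

*Proof.* See Appendix C. ∎

**Humans with bounded slack.** The term $\eta\|Y_r\|_k$ is always at most $2\eta$. Suppose further that every human choice is $\epsilon$-optimal, the condition encoded by the constraints of Kim et al. (2024). Taking $\xi=\eta\epsilon$ bounds the learner's regret by $(2-1/B+2\eta)\epsilon$ under every admissible shift. For fixed $B$ and $\eta$, the time is polynomial in $\ell$, $1/\epsilon$ and $1/\delta$.

**Origin of the constant.** The tests make the human's choice look like one more draw from the learner, as far as value differences are concerned. The human's regret then has two parts: the gap to the best draw, and the gap from that draw to the optimum. The learner inherits the second part and a conditional average of the first. A shift can target the two parts on different sets of tasks. The proof shows that the corresponding weights must overlap, which saves $1/B$.

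**Trade-off between degree and regret.** For any odd $k$, Step 2 of the proof also gives
$$\rho_B(\hat Y_r)\le\rho_B(Y_r)+(3B)^{1/k}\max(\|Y_r\|_k,\xi).$$
Thus degree $O(\log 2B)$ already gives regret $O(\epsilon)$ for a human with slack $\epsilon$.

With only two alternatives, the loss in the leading factor disappears.

**Proposition 3.5.** *Suppose every task is a pairwise comparison and $x$ is always a vertex. Restrict $\mathcal K(T)$ to distributions on the two vertices. Then (2) holds with $1$ in place of $2-1/B$.*

*Proof.* See Appendix D. ∎

### 3.3 Why Selecting a Reward Is Not Enough

Our algorithm never commits to a reward. Call a rule *reward-based* if it draws a nonzero $\hat r\in\mathbb R^n$ from a distribution fixed after training and acts optimally for $\hat r$. This includes every non-degenerate selection from a feasible reward set.

**Proposition 3.6.** *For every integer $B>64$, there are a distribution of pairwise comparisons and an $\epsilon>0$ with the following property. For every reward-based rule, some reward $r$ satisfies*
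$$Y_r\le\epsilon\ \text{ always},\qquad \rho_B(\hat Y_r)\ge\frac1{12}\Big(\frac{\sqrt B}8-1\Big)\epsilon.$$

*Proof.* See Appendix D. ∎

## 4. Limits of Efficient Learning

### 4.1 Guarantee with Unlimited Computation

Applying the method of Syed and Schapire (2007) to an exponentially large class of losses gives the statistical benchmark.

**Proposition 4.1.** *An unrestricted learner that observes $O\big(B^2\xi^{-2}(n\log(2B/\xi)+\log(1/\delta))\big)$ pairs $(T,x)$ can ensure, with probability at least $1-\delta$, that $\rho_B(\hat Y_r)\le\rho_B(Y_r)+\xi$ for all $r$.*

*Proof.* See Appendix D. ∎

### 4.2 Matching Computational Lower Bound

We use secret-key encryption of messages from a fixed finite set, with security parameter $\kappa$ and error-free decryption. A scheme is *secure* if encryptions of any polynomially long list of messages are computationally indistinguishable from encryptions of zeros.

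- **Assumption E.** There is a secure scheme whose decryption is computed by uniform circuits of depth $O(\log\kappa)$ and fan-in two. This follows from pseudorandom functions in $\mathsf{NC}^1$. It therefore follows from decisional Diffie–Hellman or from the hardness of factoring Blum integers (Naor & Reingold, 2004).
- **Assumption LWE.** Decisional learning with errors is hard for a polynomial modulus and an inverse-polynomial noise rate (Regev, 2009).

A learner is *efficient* if both training and evaluating its rule take time polynomial in $\ell$ and $1/\epsilon$.

**Theorem 4.2.** *Fix $B\ge1$ and $\eta\in(0,1)$. Under Assumption E, there is a family of instances $(\nu,r)$ with $\ell$ and $1/\epsilon$ polynomial in $\kappa$ such that:*

1. *The tasks are tabular MDPs with $\gamma=1/2$ that differ only in their transition kernels.*
2. *The human's regret is at most $\epsilon$ on every task.*
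3. *For every efficient learner and all large $\kappa$, on some instance,*
$$\mathbb P\Big(\rho_B(\hat Y_r)\ge\Big(2-\frac1B-\eta\Big)\epsilon\Big)\ge\frac\eta8.$$

*Under Assumption LWE, statements 2 and 3 hold for $K$-wise comparisons with polynomial $K$. Both results remain true if the learner sees the human's choices exactly and receives unlabeled tasks from the shifted distribution used in the proof.*

*Proof.* See Appendix E. ∎

In these instances, a hidden set of about a $1/B$ fraction of the plain options is better than the rest. The human uses that set only when an even better option exists, and otherwise settles for less. Which case applies is encrypted in the task. To an efficient observer, the human's choices look uniformly random.

## 5. Conclusion

Without a model of the human, polynomial-time learning transfers the human's performance across tasks with factor $2-1/B$, and under standard assumptions it cannot do better. The result covers both demonstrations and $K$-wise feedback.

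The algorithm establishes this limit but is not practical, since its exponent grows with $B$ and $1/\eta$. It also uses known task descriptions and $k$ rollouts per environment. Whether one rollout per environment suffices remains open.

## Appendix A. Related Work

**Suboptimal humans and transfer.** Kim et al. (2026) study feasible reward sets for several suboptimal demonstrators. Sakaue et al. (2025) bound cumulative regret in inverse linear optimization with suboptimal feedback, which controls the average over tasks. Hao et al. (2026) and Villin et al. (2026) prove transfer guarantees built on soft-optimal expert models. Our guarantee needs no such model, but it requires a bounded density ratio between task distributions.

**Origins of the tools.** The update of $W_t$ is defensive forecasting (Vovk et al., 2005), and its goal is a form of outcome indistinguishability (Dwork et al., 2021). Lemma 3.2 solves an expected variational inequality (Zhang et al., 2025). Farina and Perdomo (2026) combine these ideas to build generative models, and theirs is the closest algorithm to ours. Pseudo-expectations come from the hierarchy of Lasserre (2001) and Parrilo (2003). Lemma C.1 is a standard Fourier smoothing argument.

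The lower bound uses the simulation of circuits by MDPs (Papadimitriou & Tsitsiklis, 1987) and a quadratic encoding of lattice decryption in the manner of Klivans and Sherstov (2009). The new steps are the regret bound for the mean of a pseudo-expectation, the exchangeability argument giving $2-1/B$, and the matching instance.

## Appendix B. Proofs of Lemmas 3.1–3.3

**Lemma 3.1.** Taking $q=1$ gives $L(y_i)\ge0$. The affine equations defining $X$ also hold at $L(y)$, which proves part 1.

For part 2, Farkas' lemma and $\mathbf 1^\top y=1$ show that $t-a=\sum_ic_iy_i$ on $X$ for some $c_i\ge0$. Hence $L((t-a)q^2)\ge0$ when $\deg q\le(k-1)/2$. The same holds for $b-t$.

By the Markov–Lukács theorem, a polynomial $f$ of degree at most $k$ that is nonnegative on $[a,b]$ can be written as
$$f(u)=(u-a)s_1(u)+(b-u)s_2(u),$$
where $s_1,s_2$ are sums of squares of degree at most $k-1$. Thus $L(f(t))\ge0$. No hyperplane can therefore strictly separate $(L(t^j))_{j=1}^k$ from the compact convex hull of $\{(u,\dots,u^k):u\in[a,b]\}$. The vector lies in that hull, which proves part 2.

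For part 3, use the identity
$$t_1\cdots t_j=\frac1{2^jj!}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\Big(\sum_i\sigma_it_i\Big)^j.$$
Part 2 then gives the bound $j^j/j!\le e^j$. ∎

**Lemma 3.2.** Identify $L$ with its vector of moments. Let $h_L$ be the coefficient vector of the polynomial $x\mapsto\langle W,\Phi(x,L)\rangle$, and let $E_x\in\mathcal K(T)$ denote evaluation at $x$. Then
$$\langle W,g(x,L)\rangle=\langle h_L,E_x-L\rangle.$$
By Lemma 3.1(3), $\|h_L\|_2\le H:=1+\lceil\|W\|_1(2ep)^k\rceil$. The diameter of $\mathcal K(T)$ is at most $R:=\lceil2e^k(p+1)^{k/2}\rceil$.

Start from any $L_1\in\mathcal K(T)$. Let $L_{i+1}\in\mathcal K(T)$ be within distance $\zeta$ of the Euclidean projection of $L_i+\tau h_{L_i}$ onto $\mathcal K(T)$. For every $x\in X$,
$$\|L_{i+1}-E_x\|^2\le\|L_i-E_x\|^2-2\tau\langle h_{L_i},E_x-L_i\rangle+\tau^2H^2+2R\zeta.$$
Summing bounds the required average by $R^2/(2\tau I)+\tau H^2/2+R\zeta/\tau$. This equals $1$ for $\tau=1/(2H^2)$, $I=4R^2H^2$ and $\zeta=\tau/(2R)$.

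It remains to compute the projections. Use linear programming to find coordinates on the affine hull of $X$ and a rational cube inside $X$ in these coordinates. The case where $X$ is a point is trivial. Constraints for which $y_i$ vanishes on $X$ are vacuous. Averaging over the cube makes every other form $q\mapsto L(y_iq^2)$ positive definite, with rational entries of polynomial length.

Thus $\mathcal K(T)$ contains a known ball in its affine hull, of radius $2^{-\mathrm{poly}(\ell^k)}$. The ellipsoid method computes approximate projections in polynomial time (Grötschel et al., 1988). Shrinking toward the ball's center and rounding gives exact feasibility. It also keeps the output length polynomial in $\ell^k$ and $\log(1/\zeta)$, so bit lengths do not compound. ∎

**Lemma 3.3.** Let $g_t$ be the conditional mean of $\hat g_t$ given the first $t-1$ observations. Then $\bar g=\frac1N\sum_tg_t$, and Lemma 3.2 gives $\langle W_t,g_t\rangle\le1$. Expanding $\|W_{t+1}\|_2^2$ yields
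$$\mathbb E\|W_{N+1}\|_2^2\le N(G^2+2)\le4NG^2.$$
Orthogonality of martingale differences gives $\mathbb E\|\sum_t(\hat g_t-g_t)\|_2^2\le NG^2$. The claim follows from $N\bar g=W_{N+1}-\sum_t(\hat g_t-g_t)$. ∎

## Appendix C. Proof of Theorem 3.4

We first convert moment matching into a coupling.

**Lemma C.1.** *Let $m\ge8J$ be an integer. Suppose random vectors $D,D'\in\mathbb R^J$ satisfy $\mathbb E\|D\|_\infty^m\le4J$ and $\mathbb E\|D'\|_\infty^m\le4J$. Suppose their mixed moments of degree below $m$ differ by at most $e^{-m}$. Then their laws have a coupling with expected $\ell_\infty$ distance at most $60J^{3/2}/m$.*

*Proof.* By Kantorovich–Rubinstein duality, it suffices to bound $|\mathbb Ef(D)-\mathbb Ef(D')|$ for $f$ that is $1$-Lipschitz in $\ell_\infty$ with $f(0)=0$.

*Truncation.* Let $\tilde f(v)$ be $f(v)$ clipped to $\pm(4-\|v\|_\infty)_+$. This function is $1$-Lipschitz, bounded by $2$ and supported in $[-4,4]^J$. It equals $f$ on $[-2,2]^J$, so $|f(v)-\tilde f(v)|\le2^{1-m}\|v\|_\infty^m$. Replacing $f$ by $\tilde f$ costs at most $16J2^{-m}$.

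*Smoothing.* Put $\Theta=m/(8J)$. Let $V$ be an independent vector whose coordinates are independent with density proportional to $(\sin(\Theta u/4)/u)^4$. Each has mean zero, variance $12/\Theta^2$, and characteristic function supported in $[-\Theta,\Theta]$. Adding $V$ to both vectors costs at most
$$2\sqrt{12J}/\Theta\le56J^{3/2}/m.$$

*Comparison.* For $\|\theta\|_\infty\le\Theta$, we have $\|\theta\|_1\le m/8$. Taylor expansion to order $m-1$ gives
$$|\mathbb Ee^{i\theta^\top D}-\mathbb Ee^{i\theta^\top D'}|\le e^{-m}e^{m/8}+8J\frac{(m/8)^m}{m!}\le9Je^{-7m/8}.$$
By Fourier inversion, the densities of $D+V$ and $D'+V$ differ by at most $(\Theta/\pi)^J\,9Je^{-7m/8}$. Since $(8\Theta/\pi)^J\le e^{J\Theta}=e^{m/8}$, integrating against $\tilde f$ gives at most $18Je^{-3m/4}$.

For $m\ge8$, the three errors sum to at most $60J^{3/2}/m$. ∎

Set $J=\lceil8/\eta\rceil$, and let $k$ be the least odd integer with $k-1\ge720BJ^{3/2}/\eta$. The running time follows from Lemma 3.2 and $\|W_t\|_2\le NG$. By Lemma 3.3 and Markov's inequality, with probability at least $1-\delta$,
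$$\|\bar g\|_2\le e^{-k}(\xi/n)^k.\tag{3}$$
Fix a dataset satisfying (3) and any reward $r$. Write $Y=Y_r$, $\hat Y=\hat Y_r$ and $\lambda=\max(\|Y\|_k,\xi)$.

**Step 1: Matching moments.** Draw $(T,x)\sim\nu$ and $L\sim\Lambda(T)$. Apply Lemma 3.1(2) to the affine function $y\mapsto\mathrm{Reg}_r(T,y)$. Given $(T,x,L)$, draw independent copies $Z_0,\dots,Z_J\in[0,2]$ of the resulting variable. Then $\mathbb E[Z_i\mid T,x]=\hat Y$. Define
$$D_i=(Z_i-Y)/\lambda,\qquad D_i'=(Z_i-Z_0)/\lambda\qquad(1\le i\le J).$$

We have $r^\top F(x-y)=\mathrm{Reg}_r(T,y)-\mathrm{Reg}_r(T,x)$. Thus $\langle r^{\otimes|\mathbf j|},\Phi_{\mathbf j}(x,L)\rangle$ is a polynomial of degree at most $k$ in the single quantity $\mathrm{Reg}_r(T,x)$. Applying $L$ to it substitutes $Z_0$ and takes the expectation. For every tuple $\mathbf j$ of length at most $J$, this gives
$$\langle r^{\otimes|\mathbf j|},\bar g_{\mathbf j}\rangle=\mathbb E\prod_i(Z_i-Y)^{j_i}-\mathbb E\prod_i(Z_i-Z_0)^{j_i}.$$
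Since $\|r\|_2/\lambda\le n/\xi$, (3) implies that all mixed moments of $D$ and $D'$ up to degree $k$ differ by at most $e^{-k}$.

**Step 2: Controlling tails.** The variable $D_1'$ is symmetric and $k$ is odd, so $\mathbb ED_1^k\le1$. Because $Z_1\ge0$, the negative part $(D_1)_-$ is at most $Y/\lambda$. Hence
$$\mathbb E|D_1|^k=\mathbb ED_1^k+2\,\mathbb E(D_1)_-^k\le3.$$
Jensen's inequality now gives $\|\hat Y-Y\|_k\le3^{1/k}\lambda$. Together with Hölder's inequality, this proves the trade-off stated in Section 3.2.

It also follows that $\mathbb ED_1^{k-1}\le3$ and $\mathbb E(D_1')^{k-1}\le4$. Lemma C.1 therefore applies with the even integer $m=k-1$. After enlarging the probability space, we obtain a vector $D''$ with the law of $D'$ such that
$$\mathbb E\|D-D''\|_\infty\le\omega:=\frac{60J^{3/2}}{k-1}\le\frac\eta{12B}.$$

**Step 3: Exchangeability.** For $v\in\mathbb R^J$, define
$$\alpha(v)=-\min(0,v_1,\dots,v_J),\qquad\beta(v)=\alpha(v)+\frac1{J+1}\sum_{i=1}^Jv_i.$$
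These functions are $1$-Lipschitz and $2$-Lipschitz, respectively. With $i$ ranging over $0,\dots,J$,
$$\lambda\alpha(D')=Z_0-\min_iZ_i,\qquad\lambda\beta(D')=\frac1{J+1}\sum_iZ_i-\min_iZ_i.$$
The $Z_i$ are exchangeable and the second expression is symmetric in them. Therefore
$$\mathbb E[\alpha(D'')\mid\beta(D'')]=\beta(D'').$$

Take any weight $w=w(T)\in[0,B]$ with mean $1$, and put $\bar w=\mathbb E[w\mid\beta(D'')]$. Then
$$\mathbb E[w\beta(D'')]=\mathbb E[\bar w\beta(D'')]=\mathbb E[\bar w\alpha(D'')].$$
The coupling gives
$$\mathbb E[w\beta(D)]\le\mathbb E[\bar w\alpha(D)]+3B\omega.\tag{4}$$

**Step 4: Splitting the regret.** Put $A=\lambda\alpha(D)=Y-\min(Y,Z_1,\dots,Z_J)$. Since the $Z_i$ are nonnegative, $0\le A\le Y$. Moreover,
$$\frac{Y+Z_1+\dots+Z_J}{J+1}=Y-A+\lambda\beta(D).$$
Multiply by $w$, take expectations and apply (4):
$$\frac J{J+1}\mathbb E[w\hat Y]\le\mathbb E[w(Y-A)+\bar wA]+3B\omega\lambda\le\mathbb E[\max(w,\bar w)Y]+3B\omega\lambda.$$

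Let $u=w+\bar w-w\bar w/B$. Then $\max(w,\bar w)\le u\le B$. Since $\mathbb E[w\bar w]=\mathbb E\bar w^2\ge1$,
$$1\le\mathbb Eu\le2-1/B.$$
The weight $u/\mathbb Eu$ is admissible in (1), so $\mathbb E[uY]\le(2-1/B)\rho_B(Y)$. Taking the supremum over $w$,
$$\rho_B(\hat Y)\le\Big(1+\frac1J\Big)\Big[\Big(2-\frac1B\Big)\rho_B(Y)+3B\omega\lambda\Big].$$

Finally, $k\ge B$ implies $\rho_B(Y)\le B^{1/k}\lambda\le2\lambda$. The excess over $(2-1/B)\rho_B(Y)$ is therefore at most
$$(4/J+6B\omega)\lambda\le\eta\lambda\le\eta\|Y\|_k+\xi.$$
The event (3) does not depend on $r$, so the bound holds for all rewards at once. ∎

## Appendix D. Proofs of the Propositions

**Proposition 3.5.** The restricted set contains $E_x$ for both vertices, which is all that Lemma 3.3 needs from Lemma 3.2. Repeat Steps 1 and 2 with the same $k$ and $J=1$, taking $Z_i$ to be the regret of a vertex drawn from $L$.

Either $Z_1=Y$, or one of the two is zero. Thus, for $c\ge0$,
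$$(Z_1-c)_+-(Y-c)_+=f(Z_1-Y),\qquad f(v)=\operatorname{sign}(v)(|v|-c)_+.$$
The function $f$ is odd and $1$-Lipschitz, and $D_1'$ is symmetric. The expectation of this difference is therefore at most $\omega\lambda$. Jensen's inequality and (1) give $\rho_B(\hat Y)\le\rho_B(Y)+B\omega\lambda$, and $B\omega\le\eta$. ∎

**Proposition 3.6.** Let $n=B$ and $\epsilon=1/(2B)$. Draw $\sigma\in\{\pm1\}^n$ and $I\in\{1,\dots,n\}$ uniformly and independently. The two alternatives have features $0$ and
$$z=\epsilon\big(\sigma+\tfrac{\sqrt B}8\,\mathbf e_I\big).$$
The human always chooses $z$. This is $\epsilon$-optimal under each unit reward $\mathbf e_i$.

Normalize $\|\hat r\|_2=1$. Since $\mathbb E(\hat r^\top\sigma)^4\le3$, the Paley–Zygmund inequality and symmetry give $\mathbb P(\hat r^\top\sigma<-1/2)\ge3/32$. Markov's inequality applied to $\hat r_I^2$ gives $\mathbb P(\sqrt B|\hat r_I|/8\le1/2)\ge15/16$. By independence, $\mathbb P(\hat r^\top z<0)>1/12$.

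Consequently, for some $i$, the rule chooses $0$ with probability at least $1/12$ given $I=i$. Under $r=\mathbf e_i$, each such choice costs at least $(\sqrt B/8-1)\epsilon$. Use the weight $w=B\,\mathbf 1\{I=i\}$. ∎

**Proposition 4.1.** Take an $\ell_\infty$ net $\mathcal N$ of radius $\zeta$ for the pairs $(r,c)\in[-1,1]^n\times[0,2]$. Associate to each pair the convex loss $f_{r,c}(T,y)=(\mathrm{Reg}_r(T,y)-c)_+$.

Run exponential weights on $\mathcal N$. Let $y_t(T)$ minimize the currently weighted loss, and give each pair the gain
$$f_{r,c}(T^t,y_t(T^t))-f_{r,c}(T^t,x^t).$$
The weighted gain is never positive, so every pair has average gain at most $O(\sqrt{\log|\mathcal N|/N})$.

Put $\hat x=\frac1N\sum_ty_t$. Azuma's inequality, a union bound and convexity show that, with probability at least $1-\delta$, for all $r$ and $c$,
$$\mathbb E(\hat Y_r-c)_+\le\mathbb E(Y_r-c)_++O\Big(\zeta+\sqrt{\log(|\mathcal N|/\delta)/N}\Big).$$
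Choose $\zeta$ to be a small multiple of $\xi/B$ and apply (1). ∎

## Appendix E. Proof of Theorem 4.2

Let $R=\lceil8/\eta\rceil$ and $m=\lceil R/B\rceil$. An instance is specified by a secret key, a shift $\sigma\in\mathbb Z_R$ and a bit $b$. Define the set
$$\mathcal G=\sigma+\{0,\dots,m-1\}\subseteq\mathbb Z_R.$$

Each task is built from an encryption of a message $v\in\{0,\dots,R-1\}$, without using the secrets. It has $R$ *plain options* and two families of further choices, called *doors* $0$ and $1$. The reward depends only on the secrets. We construct tasks with four properties:

1. Plain option $j$ has value $-\epsilon$ if $j\in\mathcal G$, and $-2\epsilon$ otherwise.
2. Every choice behind a door has value at most $0$.
3. Every choice behind door $1-b$ has value at most $-4\epsilon$.
4. The best value behind door $b$ is at least $-\epsilon/R$ if $v<m$, and at most $-\epsilon$ otherwise.

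**The data.** Under $\nu$, the message $v$ is uniform and the human chooses plain option $\sigma+v$. If $v<m$, the human's value is $-\epsilon$ and the optimum is at most $0$. Otherwise these values are $-2\epsilon$ and $-\epsilon$. The human's regret is thus at most $\epsilon$.

Let $\nu'$ be the task distribution conditioned on $v<m$. Its density ratio is at most $R/m\le B$.

**The reduction.** On a test task from $\nu'$, let $p_j$ be the learner's probability of plain option $j$, and let $q_0,q_1$ be its door probabilities. Define
$$S=2\sum_jp_j-\sum_{j\in\mathcal G}p_j+4q_{1-b}\in[0,4].$$
By properties 1–4, its regret is at least $(S-1/R)\epsilon$.

Draw the key at random, and draw $\sigma$ and $b$ uniformly. Consider replacing every ciphertext by an encryption of zero, including those of the test task and any unlabeled tasks, while retaining the human's choices $\sigma+v$. These choices are uniform and independent of $(\sigma,b)$. The learner's entire view is then independent of $(\sigma,b)$, so
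$$\mathbb ES=\mathbb E\Big[\Big(2-\frac mR\Big)\sum_jp_j+2(q_0+q_1)\Big]\ge2-\frac mR.$$

A distinguisher can choose $\sigma$, $b$ and the messages, build tasks from the ciphertexts it receives, run the learner, and accept with probability $S/4$. It enforces the learner's time bound and replaces invalid outputs by a default choice. Security implies $\mathbb ES\ge2-m/R-o(1)$ with the real ciphertexts.

Let $U$ be the conditional mean of $S-1/R$ given the instance and the trained rule. Then $U\le4$ and $\rho_B(\hat Y_r)\ge\epsilon U$. For large $\kappa$,
$$\mathbb EU\ge2-1/B-2/R-o(1)\ge2-1/B-\eta/2.$$
It follows that $\mathbb P(U\ge2-1/B-\eta)\ge\eta/8$. Some fixed instance satisfies the same bound. It remains to construct the tasks.

**Tabular MDPs.** Under Assumption E, the predicate "the ciphertext decrypts to $v<m$" has an AND/OR formula of depth $h=O(\log\kappa)$. We may take it to be a complete binary tree with negations only at the inputs.

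Make each gate a state. At an OR gate the agent chooses a child, and at an AND gate a child is chosen uniformly. A leaf that is a literal of the key is an absorbing state, with reward $0$ if true and $-1$ if false. An edge to a ciphertext literal is redirected, according to that literal's value, to one of two fixed absorbing states with rewards $0$ and $-1$. The kernel thus depends only on the ciphertext.

By induction, the best expected terminal reward from a gate of height $i$ is $0$ if the gate is true. It is at most $-2^{-i}$ if the gate is false.

Put $\theta=2^{-h-3}$. The initial state has the following actions.

- Plain option $j$ leads to an absorbing state with reward $-\theta$ if $j\in\mathcal G$, and $-2\theta$ otherwise.
- Door $d$ leads with equal probability to the root of the formula and to an absorbing *lock* state. The lock has reward $0$ if $d=b$, and $-1$ otherwise.

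All other rewards are zero. Insert delay states so that absorption always occurs at time $h+1$. For $\gamma=1/2$, a policy's value is $2^{-h-1}$ times its expected terminal reward. Properties 1–4 hold with $\epsilon=2^{-h-1}\theta$, which is inverse polynomial in $\kappa$.

**$K$-wise comparisons.** Let $q$ be the LWE modulus, $s\in\{0,\dots,q-1\}^\kappa$ the key, and $\Delta=\lfloor q/R\rfloor$. Encrypt $v$ as $(z,u)$, where $z$ is uniform and
$$u=s^\top z+v\Delta+\chi\pmod q.$$
Truncate the noise to $|\chi|\le\Delta/(2R)$. This changes its law negligibly, so the scheme is secure under Assumption LWE.

For $0\le v'<m$ and $|i|\le\kappa q+2$, define
$$a_{v',i}=(u-v'\Delta+iq,\ -qz),\qquad\tilde s=(1,\ s/q).$$
If $v<m$, some pair $(v',i)$ satisfies $|\tilde s^\top a_{v',i}|\le\Delta/(2R)$. If $v\ge m$, all pairs satisfy $|\tilde s^\top a_{v',i}|\ge\Delta/2$.

Choose a polynomial bound $\Gamma\ge\Delta^2$ on all $\|a_{v',i}\|_1^2$, and put $\epsilon=\Delta^2/(8\Gamma)$. The reward has a block $\tilde s\otimes\tilde s$, two lock coordinates as above, and one coordinate for each plain option that realizes property 1.

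Behind door $d$, place one alternative for each $(v',i)$. Its features are $-a_{v',i}\otimes a_{v',i}/(2\Gamma)$ in the first block and $1/2$ in lock coordinate $d$. Its value is
$$-\frac{(\tilde s^\top a_{v',i})^2}{2\Gamma}-\frac12\mathbf 1\{d\ne b\}.$$
The feature vectors have $\ell_1$ norm at most $1$, there are polynomially many alternatives, and properties 1–4 hold. ∎
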